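\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A note on ideal oracle bounds for Slope in all symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove that, for a class of sub-Gaussian random designs, the error of Slope is bounded in every symmetric norm by a constant times the norm of the sorted parameter vector truncated at the Slope weights, provided this truncated vector is below the noise level in Euclidean norm. A matching lower bound holds for every normalized design. For $q>2$, this replaces the factor $s^{1-1/q}$ in the $\ell_q$ bound of Zhou (2021) by the minimax factor $s^{1/q}$, and needs only $n\gtrsim s\log(ep/s)$ observations. For correlated Gaussian designs, we improve the $\ell_q$ bound with no restriction on the parameter vector.
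\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider the linear model $y=X\beta^*+\xi$, where $X\in\R^{n\times p}$ may have many more columns than rows and $\xi\sim N(0,\sigma^2I)$, $\sigma>0$, is independent of $X$. Let $\beta^\sharp$ list the absolute values of the entries of $\beta$ in non-increasing order. The Slope estimator \cite{bogdan} is any minimizer $\hat\beta$ of
\begin{align}
\frac1n\|y-X\beta\|_2^2+2\|\beta\|_*,\qquad \|\beta\|_*=\sum_{j=1}^p\lambda_j\beta_j^\sharp,\qquad \lambda_j=A\mu_j,\qquad \mu_j=\sigma\sqrt{\frac{\log(2p/j)}{n}}, \label{slope}
\end{align}
where $A$ is a constant. It attains the minimax $\ell_2$ rate over $s$-sparse vectors without knowing $s$. This was proved for Gaussian designs in \cite{su}, for isotropic sub-Gaussian designs in \cite{lecue}, and under a Weighted Restricted Eigenvalue (WRE) condition in \cite{blt}. Zhou \cite{zhou} extended the last result to non-sparse vectors and to $2\le q\le\infty$. Put
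\[
\lambda_{[s]}=(\lambda_1,\dots,\lambda_s,0,\dots,0),\qquad \Lambda_q(s)=\|\lambda_{[s]}\|_{q/(q-1)},\qquad \sigma_s(\beta)_*=\min_{\|z\|_0\le s}\|\beta-z\|_*,
\]
and define $\sigma_s(\beta)_q$ in the same way for the $\ell_q$ norm. Theorem 2 and Corollary 3 of \cite{zhou} give, with high probability,
\begin{align}
\|\hat\beta-\beta^*\|_q\le\frac{49\,\Lambda_q(s)}{12\,\nu_q^2(s,7)}+\frac{\sigma_s(\beta^*)_*}{\Lambda_q(s)}, \label{old}
\end{align}
where $\nu_q(s,7)\le1$ is an $\ell_q$ version of the WRE constant.

This leaves three gaps. The leading term in (\ref{old}) is at least $s^{1-1/q}\lambda_s$, while the lower bound of \cite{blt} has order $s^{1/q}\mu_s$. The design condition is verified for random matrices only when $n\gtrsim s^{2-2/q}\log^2(ep/s)$. Finally, a non-asymptotic lower bound over $\ell_r$-balls, for all $q$ and all designs, is left open.

We close these gaps for random designs. A norm on $\R^p$ is called \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Theorem \ref{th1} states that, with high probability,
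\begin{align}
\|\hat\beta-\beta^*\|\le 9\,\|\beta^{*\sharp}\wedge\lambda\|\quad\text{for all symmetric norms at once}, \label{new}
\end{align}
provided $\|\beta^{*\sharp}\wedge\lambda\|_2\le\sigma/2$. Here $\wedge$ is the coordinatewise minimum. For $s$-sparse vectors the proviso holds once $n\gtrsim s\log(ep/s)$. Theorem \ref{th3} shows that no estimator improves on (\ref{new}) by more than a constant factor, even if it knows the norm and a bound on each entry of $\beta^{*\sharp}$. Theorem \ref{th2} treats correlated Gaussian designs and arbitrary $\beta^*$, and replaces the leading term of (\ref{old}) by a multiple of $\|\lambda_{[s]}\|_q$. Some change of hypothesis is necessary, because we also show that the leading term of (\ref{old}) cannot be reduced under the WRE condition alone.

The closest earlier results for $q>2$ concern other estimators. The Lasso and the Dantzig selector are studied under coherence and cone invertibility conditions in \cite{lounici,ye}. Bellec and Zhang \cite{bz} obtain the optimal sup-norm rate for the Lasso with sparse $\beta^*$ and Gaussian design, allowing $s\gg\sqrt n$. Chen, Li, Tian and Zhu \cite{chen} obtain it with a three-stage method when $n\gtrsim s\log p$. Neykov \cite{neykov} treats general symmetric convex constraints in Euclidean loss, up to logarithmic factors. The right side of (\ref{new}) is modeled on the ideal risk of Donoho and Johnstone \cite{dj}, and adaptation by rank-dependent thresholds in the sequence model goes back to \cite{abdj}. We know of no earlier bound for Slope that is minimax for $q>2$, or that has the form (\ref{new}).

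Section 2 proves (\ref{new}), and Section 3 deals with correlated Gaussian designs. Section 4 contains the lower bounds. Section 5 returns to the WRE condition, and Section 6 concludes.

\section{Slope estimator under isotropic designs}

Throughout, $\beta^*$ is deterministic and
\[
u=\hat\beta-\beta^*,\qquad m=\beta^{*\sharp}\wedge\lambda,\qquad \Lambda(k)=\Lambda_2(k),\qquad H_k=k\log(2p/k),
\]
with $\Lambda(0)=H_0=0$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. For $r\in\R^n$ we write $|r|_n=\|r\|_2/\sqrt n$. Let $K_k(x)=\sum_{j\le k}x_j^\sharp$, and write $x\prec x'$ if $K_k(x)\le K_k(x')$ for all $k$. We use five elementary facts.

\medskip\noindent
(F1) By Ky Fan's dominance theorem \cite[Chapter IV]{bhatia}, $x\prec x'$ implies $\|x\|\le\|x'\|$ for every symmetric norm. By Abel summation, $\eta\prec\lambda$ implies $|\langle\eta,x\rangle|\le\|x\|_*$. Also,
\[
K_k(x)=\min_{t\ge0}\Big\{kt+\sum_j(|x_j|-t)_+\Big\}=\max\{\langle v,x\rangle:\|v\|_\infty\le1,\ \|v\|_1\le k\}.
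\]
Hence $K_k(Bx)\le\|B\|_{\infty\to\infty}K_k(x)$ for a symmetric matrix $B$, where $\|B\|_{\infty\to\infty}$ is the largest $\ell_1$ norm of a row.

\medskip\noindent
(F2) Since $\sum_{j\le k}\log(2p/j)\le k\log(2ep/k)\le2.5H_k$, we have
\[
\sqrt k\,\lambda_k\le K_k(\lambda)/\sqrt k\le\Lambda(k)\le1.6\sqrt k\,\lambda_k .
\]

\noindent
(F3) If $g$ is a subgradient of $\|\cdot\|_*$ at $\beta$, then $g\prec\lambda$. Moreover, for $t\ge0$ and $T=\{j:|\beta_j|>t\}$,
\[
\sum_{j\in T}\mathrm{sign}(\beta_j)g_j=K_{|T|}(\lambda).
\]
The first claim follows from $\langle g,x\rangle\le\|x\|_*$ for all $x$. For the second, shrinking each $|\beta_j|$, $j\in T$, by a small $\delta>0$ lowers $\|\beta\|_*$ by exactly $\delta K_{|T|}(\lambda)$.

\medskip\noindent
(F4) For $1\le k\le p$ we have $2^k\binom pk\le e^{2.5H_k}$ and, by concavity, $H_k\ge\log(2p)$. Let $z\sim N(0,\Sigma/n)$ with $\Sigma\preceq I$, and let $a\ge4$. A union bound over the sign vectors with $k$ non-zero entries gives
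\[
\PP(\sigma z\not\prec a\mu)\le\sum_{k=1}^pe^{(2.5-a^2/2)H_k}\le\tfrac12(2p)^{-a^2/4}.
\]

\noindent
(F5) Let $l_*$ be the largest index with $\beta^{*\sharp}_{l_*}\ge\lambda_{l_*}$, or $0$ if there is none. Let $S_*$ index the $l_*$ largest entries of $\beta^*$ in absolute value. Then $m_j\ge\lambda_{l_*}$ for $j\le l_*$ and $m_j=\beta_j^{*\sharp}$ for $j>l_*$. Thus $\Lambda(l_*)\le1.6\|m\|_2$ and $\|\beta^*_{S_*^c}\|_2\le\|m\|_2$.

\medskip
Our key deterministic lemma turns a bound on the effective noise $\eta$ into an ideal oracle bound.

\begin{lemma}\label{key}
Let $g$ be a subgradient of $\|\cdot\|_*$ at $\hat\beta$. Suppose that $u=f+\kappa(\eta-g)$, where $f\in\R^p$, $\kappa>0$ and $\eta\prec\lambda$. Then
\[
K_k(u)\le K_k(f)+(2+6.4\kappa)K_k(m),\qquad k=1,\dots,p.
\]
\end{lemma}

\noindent{\bf Proof.} Fix $k$. Let $l$ be the largest index in $\{1,\dots,k\}$ with $\beta_l^{*\sharp}\ge\lambda_l$, or $0$ if there is none. As $m_j\ge\lambda_l$ for $j\le l$, (F2) gives $K_l(\lambda)\le1.6K_k(m)$. If $l=k$, the claim follows from $K_k(u)\le K_k(f)+2\kappa K_k(\lambda)$.

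Suppose $l<k$. Let $S$ index the $l$ largest entries of $\beta^*$ in absolute value, and put $b=\beta^*_{S^c}$ and $d=u+b$. For $j\le k$,
\[
b_j^\sharp\le\beta^{*\sharp}_{\max(j,l+1)}=m_{\max(j,l+1)}\le m_j,
\]
so $K_k(b)\le K_k(m)$. Fix $t\ge0$, and let $T=\{j:|\hat\beta_j|>t\}$ and $\varepsilon_j=\mathrm{sign}(\hat\beta_j)$. By (F3), $\sum_{j\in T}\varepsilon_j(\eta_j-g_j)\le0$. Therefore
\[
\sum_{j\in T\setminus S}\varepsilon_j(\eta_j-g_j)\le\|(\eta-g)_S\|_1\le2K_l(\lambda).
\]
Now $d=b+f+\kappa(\eta-g)$, and $d$ agrees with $\hat\beta$ outside $S$. It follows that
\begin{align*}
\sum_{j\notin S}(|d_j|-t)_+&=\sum_{j\in T\setminus S}(\varepsilon_jd_j-t)\le\sum_{j\notin S}(|b_j+f_j|-t)_++2\kappa K_l(\lambda),\\
\sum_{j\in S}(|d_j|-t)_+&\le\sum_{j\in S}(|b_j+f_j|-t)_++2\kappa K_l(\lambda).
\end{align*}
Add these inequalities, add $kt$, and minimize over $t$. By (F1), $K_k(d)\le K_k(b+f)+4\kappa K_l(\lambda)$. Hence $K_k(u)\le K_k(f)+2K_k(b)+4\kappa K_l(\lambda)$, and the claim follows. \hfill$\square$

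\medskip
We also need two known results.

\begin{lemma}\label{zl}
(\cite[Lemma 1]{zhou} with $\tau=1$ and $q=2$, extending \cite[Lemma A.1]{blt}) For $\beta,d\in\R^p$ and $0\le s\le p$,
\[
\|\beta\|_*-\|\beta+d\|_*\le2\Lambda(s)\|d\|_2+2\sigma_s(\beta)_*-\|d\|_* .
\]
The case $s=0$ is the triangle inequality.
\end{lemma}

\begin{lemma}\label{dev}
(\cite{lmpv}; see also \cite[Section 9.1]{vershynin}) Let the rows of $X$ be independent and isotropic, with sub-Gaussian norm at most $L$. Let $V=-V\subset\R^p$ be bounded, $Z\sim N(0,I)$ and $t\ge0$. With probability at least $1-2e^{-t^2}$,
\[
\sup_{x\in V}\big|\|Xx\|_2-\sqrt n\|x\|_2\big|\le CL^2\Big(\E\sup_{x\in V}\langle Z,x\rangle+t\sup_{x\in V}\|x\|_2\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{definition}($SG(L)$ condition)
The rows of $X$ are independent, and each row $x$ satisfies $\E xx^\top=I$ and
\[
\E\big[e^{\langle v,x\rangle}\mid x_{T^c}\big]\le e^{L^2\|v\|_2^2/2}
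\]
for every $T\subseteq\{1,\dots,p\}$ and every $v$ supported on $T$.
\end{definition}

This condition holds when the entries of $X$ are independent, centered and uniformly sub-Gaussian with unit variance. Taking $T=\{1,\dots,p\}$ shows that it implies the hypothesis of Lemma \ref{dev}, with $L$ multiplied by an absolute constant. We can now state the main result.

\begin{theorem}\label{th1}
Assume the $SG(L)$ condition. There are $A_0\ge1$ and $c>0$, depending only on $L$, such that the following holds. If $A\ge A_0$ and $\|\beta^{*\sharp}\wedge\lambda\|_2\le\sigma/2$, then with probability at least $1-3(2p)^{-cA^2}-e^{-cn}$, every Slope solution satisfies
\[
\|\hat\beta-\beta^*\|\le9\,\|\beta^{*\sharp}\wedge\lambda\|\quad\text{for all symmetric norms }\|\cdot\|.
\]
\end{theorem}

The proof compares $\hat\beta$ with estimators in which some coordinates are frozen at their true values. For one coordinate of the Lasso, this is the leave-one-out device of Javanmard and Montanari \cite{jm}. We freeze sets of every size and take a union bound over all of them. The Slope weights are large enough to absorb its cost.

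\medskip
\noindent{\bf Proof.} By scaling, take $\sigma=1$. Fix $\epsilon=10^{-5}$. For each set $T$, let $\hat\beta^{(T)}$ minimize (\ref{slope}) subject to $\beta_T=\beta_T^*$, with $\hat\beta^{(\emptyset)}=\hat\beta$. Put
\[
r^{(T)}=y-X\hat\beta^{(T)},\qquad R_T=|r^{(T)}|_n,\qquad \zeta^{(T)}=(X^\top r^{(T)})_T/n .
\]
By strict convexity, $r^{(T)}$ does not depend on the choice of minimizer. It is a function of $\xi$ and the columns of $X$ outside $T$. The optimality conditions provide a subgradient $g^{(T)}$ of $\|\cdot\|_*$ at $\hat\beta^{(T)}$ which equals $X^\top r^{(T)}/n$ outside $T$. Write $g=g^{(\emptyset)}$ and $\eta=u+g$. We will show that
\begin{align}
\|\eta_T\|_2\le\Lambda(|T|)/2\quad\text{for all }T. \label{goal}
\end{align}
By (F2), this gives $\eta\prec\lambda$. The theorem then follows from (F1) and Lemma \ref{key} with $f=0$ and $\kappa=1$.

\medskip
\emph{Step 1: the random event.} We claim that, with the stated probability,
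\begin{align}
&\big||Xx|_n-\|x\|_2\big|\le\epsilon\|x\|_*\quad\text{for all }x\in\R^p, \label{e1}\\
&|\xi+X\beta^*_{S_*^c}|_n\le2, \label{e2}\\
&\|\zeta^{(T)}\|_2\le\epsilon R_T\Lambda(|T|)\quad\text{for all }T. \label{e3}
\end{align}
Let $V$ be the unit ball of $\|\cdot\|_*$. By (F1) and (F4), $\E\sup_{x\in V}\langle Z,x\rangle\le C\sqrt n/A$. For $x\in V$ we have $x_k^\sharp/\lambda_k\le1/(k\lambda_k^2)\le1/\lambda_1^2$, and so $\|x\|_2\le1/\lambda_1$. Apply Lemma \ref{dev} with $t=c'A\sqrt{\log(2p)}$. For $c'$ small and $A_0$ large, it gives (\ref{e1}) with probability at least $1-2(2p)^{-c'^2A^2}$.

The entries of $\xi+X\beta^*_{S_*^c}$ are independent and sub-Gaussian, with second moment at most $5/4$ by (F5). Bernstein's inequality gives (\ref{e2}) with probability at least $1-e^{-cn}$.

For (\ref{e3}), let $|T|=k\ge1$ and condition on $\xi$ and the columns outside $T$. For a unit vector $v$ supported on $T$, the variable $\langle v,\zeta^{(T)}\rangle$ is then centered and sub-Gaussian with variance proxy $L^2R_T^2/n$. Using a $1/2$-net of size $5^k$ and $n\Lambda(k)^2\ge A^2H_k$, we see that (\ref{e3}) fails for some $T$ with probability at most
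\[
\sum_{k=1}^p\binom pk5^k\exp\Big(-\frac{\epsilon^2A^2H_k}{8L^2}\Big)\le\sum_{k=1}^p\exp\Big(\Big(4-\frac{\epsilon^2A^2}{8L^2}\Big)H_k\Big)\le(2p)^{-cA^2}.
\]
From now on we assume (\ref{e1})--(\ref{e3}). If $x$ is supported on $W$, then $\|x\|_*\le\Lambda(|W|)\|x\|_2$. By duality, (\ref{e1}) therefore implies
\begin{align}
\|(X^\top r)_W\|_2/n\le\big(1+\epsilon\Lambda(|W|)\big)|r|_n\quad\text{for all }W\text{ and all }r\in\R^n. \label{op}
\end{align}

\emph{Step 2: the residuals are bounded.} Suppose $\Lambda(|T|)\le B$, where $1\le B\le100$. The vector $\beta^\circ=\beta^*_{S_*\cup T}$ is feasible for the problem defining $\hat\beta^{(T)}$. By (F5), (\ref{e1}) and (\ref{e2}),
\[
\Lambda(|S_*\cup T|)\le2B,\qquad |y-X\beta^\circ|_n\le2+|X\beta^*_{T\setminus S_*}|_n\le2+(1+\epsilon B)/2\le3 .
\]
Let $x=\hat\beta^{(T)}-\beta^\circ$. By (\ref{e1}), $\|x\|_2\le R_T+3+\epsilon\|x\|_*$. Comparing objective values and using Lemma \ref{zl}, we get $R_T^2+2\|x\|_*\le9+8B\|x\|_2$. Hence
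\[
R_T^2+\|x\|_*\le33B^2+8BR_T,
\]
which gives $R_T\le11B$ and $\|x\|_*\le49B^2$.

Taking $T=\emptyset$ and $B=1$ yields $R_\emptyset\le11$ and $\|u\|_2\le\|x\|_2+1/2\le15$. For any $T$ with $\Lambda(|T|)>100$, (\ref{op}) now gives
\[
\|\eta_T\|_2\le15+11\big(1+\epsilon\Lambda(|T|)\big)\le\Lambda(|T|)/2 .
\]
It remains to prove (\ref{goal}) when $\Lambda(|T|)\le100$. In this case $R_T\le1100$.

\medskip
\emph{Step 3: the estimators are sparse.} Let $U$ be the support of $\hat\beta^{(T)}$. By (F1)--(F3) and (\ref{op}),
\[
\Lambda(|U|)/1.6\le\|g^{(T)}_U\|_2\le\|g^{(T)}_T\|_2+\|(X^\top r^{(T)})_U\|_2/n\le100+1100\big(1+\epsilon\Lambda(|U|)\big).
\]
Thus $\Lambda(|U|)\le2400$. The same bound holds for the support of $\hat\beta$. Let $W$ be the union of $T$ and these two supports, so that $\Lambda(|W|)\le5000$. By (\ref{e1}), the $W\times W$ block of $X^\top X/n-I$ has operator norm at most $1.05^2-1\le0.11$.

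\medskip
\emph{Step 4: comparison.} Put $d=\hat\beta-\hat\beta^{(T)}$. Then $d$ is supported on $W$, $d_T=u_T$, and $Xd=r^{(T)}-r^{(\emptyset)}$. Monotonicity of the subdifferential gives $\langle d,g^{(T)}-g\rangle\le0$. Hence
\[
0.89\|d\|_2^2\le|Xd|_n^2=\langle d,g^{(T)}-g\rangle+\langle d,\zeta^{(T)}-g_T^{(T)}\rangle\le\|d\|_2\big(\|\zeta^{(T)}\|_2+\Lambda(|T|)\big).
\]
By (\ref{e3}), $\|\zeta^{(T)}\|_2\le0.011\Lambda(|T|)$, and so $\|d\|_2\le2\Lambda(|T|)$. Finally,
\[
\eta_T=\zeta^{(T)}+\big((I-X^\top X/n)d\big)_T .
\]
Its Euclidean norm is at most $(0.011+0.22)\Lambda(|T|)$, which proves (\ref{goal}). \hfill$\square$

\medskip
Since $\|m\|_q\le\|\lambda_{[s]}\|_q+\sigma_s(\beta^*)_q$, we obtain an $\ell_q$ bound in which the approximation error is measured in the same norm as the loss.

\begin{cor}
Assume the $SG(L)$ condition, $A\ge A_0$, $n\ge16A^2s\log(2ep/s)$ and $\sigma_s(\beta^*)_2\le\sigma/4$. With the probability given in Theorem \ref{th1},
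\[
\|\hat\beta-\beta^*\|_q\le9\|\lambda_{[s]}\|_q+9\sigma_s(\beta^*)_q\quad\text{for all }1\le q\le\infty .
\]
\end{cor}

\section{Slope estimator under correlated Gaussian designs}

In this section the rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ invertible, and $\beta^*$ is arbitrary. The estimator need no longer be sparse, so Step 3 above is not available.

The matrix $G=(X\Sigma^{-1/2},\xi/\sigma)\in\R^{n\times(p+1)}$ has independent standard normal entries. For $v\in\R^p$ put
\[
w(v)=(\Sigma^{1/2}v,-\sigma),\qquad \omega(v)=\frac{w(v)}{\|w(v)\|_2},\qquad a(v)=\frac{G^\top Gw(v)}{\|Gw(v)\|_2}.
\]
Then $u$ minimizes $\frac12\|Gw(v)\|_2^2+h(v)$, where $h(v)=n\|\beta^*+v\|_*$. The next lemma compares this problem with the auxiliary problem of Gordon's inequality \cite{gordon,toh}. Its proof is a computation of Kac--Rice type; see \cite{aw}, and \cite{ams} for such computations in convex estimation. We use the lemma only as a tool and claim no novelty for it, but we prove it in full.

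\begin{lemma}\label{dom}
Almost surely, $\hat\beta$ is unique and $y\ne X\hat\beta$. Let $\hat Z=\sqrt n\,\omega(u)-a(u)$ and $Z\sim N(0,I_{p+1})$. Then $\PP(\hat Z\in\mathcal B)\le4\sqrt n\,\PP(Z\in\mathcal B)$ for every Borel set $\mathcal B$.
\end{lemma}

\noindent{\bf Proof.} Uniqueness is known \cite{st}, and we recall the reason. All solutions share the subgradient $g=X^\top(y-X\hat\beta)/n$. If there are two solutions, then $g$ lies in the relative interior of a proper face of the polytope $\{\eta:\eta\prec\lambda\}$, of dimension $p-k$, say. Both solutions lie in the $k$-dimensional normal space of this face, so $X$ is not injective on that space. Almost surely this forces $k>n$. The linear span of the face then has dimension at most $p-n$, so almost surely it meets the row space of $X$ only at $0$. This contradicts $g\ne0$, and there are finitely many faces. Next, $y=X\hat\beta$ would imply $g=0$, hence $\hat\beta=0$ and $y=0$, which has probability zero.

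For the inequality, first replace $h$ by a smooth, strongly convex function. Subtract $\langle t,v\rangle$ from the objective, where $t$ is an independent random vector with density $\pi$. Let $J$ be the linear part of the affine map $w$, and define
\[
F_v(a)=\langle a,w(v)\rangle J^\top a+\nabla h(v),\qquad D_v(a)=J^\top aa^\top J+\nabla^2h(v).
\]
The map $F(v)=J^\top G^\top Gw(v)+\nabla h(v)$ is a diffeomorphism of $\R^p$, and the minimizer is $u=F^{-1}(t)$. Also $F(v)=F_v(a(v))$ whenever $Gw(v)\neq0$. By a change of variables and Tonelli's theorem,
\begin{align}
\PP\big(Gw(u)\ne0,\ \hat Z\in\mathcal B\big)=\int\E\big[1_{\mathcal B}(\sqrt n\,\omega-a)\,\pi(F_v(a))\det F'(v)\big]\,dv, \label{kr}
\end{align}
where $\omega=\omega(v)$ and $a=a(v)$.

Fix $v$, and put $\Pi=I-\omega\omega^\top$ and $Q=J^\top\Pi J$. Condition on $G\omega$, and rotate $\R^n$ so that this vector points along the first axis. Since $G\Pi$ is independent of $G\omega$, we obtain
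\[
a=\chi\omega+b_0,\qquad F'(v)=D_v(a)+\sum_{i=1}^{n-1}J^\top b_ib_i^\top J .
\]
Here $\chi,b_0,\dots,b_{n-1}$ are independent, $b_i\sim N(0,\Pi)$, and $\chi>0$ has density
\[
f_n(\chi)=2^{1-n/2}\chi^{n-1}e^{-\chi^2/2}/\Gamma(n/2).
\]
Write $D=D_v(a)$, and let $d_1,\dots,d_p\ge0$ be the eigenvalues of $D^{-1/2}QD^{-1/2}$. A standard $k\times k$ Wishart matrix with $n-1$ degrees of freedom has expected determinant $(n-1)!/(n-1-k)!$ if $k\le n-1$, and is singular otherwise. Expand in principal minors and use $1/i!\le e^\theta\theta^{-i}$. For every $\theta>0$, this gives
\[
\E[\det F'(v)\mid a]=\det D\sum_{|T|\le n-1}\frac{(n-1)!}{(n-1-|T|)!}\prod_{j\in T}d_j\le(n-1)!\,\theta^{1-n}e^\theta\det(D+\theta Q).
\]
Choose $\theta=\sqrt n\chi$. With $\varphi$ the standard normal density,
\[
f_n(\chi)(n-1)!\,\theta^{1-n}e^\theta=C_n\varphi(\chi-\sqrt n),\qquad C_n=\frac{\sqrt{2\pi}\,\Gamma(n)e^{n/2}}{2^{n/2-1}n^{(n-1)/2}\Gamma(n/2)}\le4\sqrt n,
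\]
where the last bound follows from Stirling's inequalities.

The vector $\tilde a=\sqrt n\,\omega-Z$ has independent components $\langle\tilde a,\omega\rangle\sim N(\sqrt n,1)$ and $\Pi\tilde a\sim N(0,\Pi)$. Thus (\ref{kr}) is at most
\[
C_n\,\E\Big[1_{\mathcal B}(Z)\int_{\{v:\langle\tilde a,\omega\rangle>0\}}\pi(F_v(\tilde a))\det\big(D_v(\tilde a)+\sqrt n\langle\tilde a,\omega\rangle Q\big)\,dv\Big].
\]
On the open domain of integration, $F_v(\tilde a)$ and the matrix inside the determinant are the gradient and the Hessian of the strictly convex function
\[
v\mapsto\tfrac12\big(\sqrt n\|w(v)\|_2-\langle Z,w(v)\rangle\big)_+^2+h(v).
\]
This gradient is injective, so the inner integral is at most $1$. Hence (\ref{kr}) is at most $4\sqrt n\,\PP(Z\in\mathcal B)$.

Now return to the original $h$. Mollify it at scale $1/i$, add $\|v\|_2^2/i$, and replace $t$ by $t/i$. As $i\to\infty$, the convex objectives converge locally uniformly, so their minimizers converge almost surely to the unique minimizer $u$. Since $Gw(u)\ne0$, the corresponding vectors $\hat Z$ converge too. Fatou's lemma proves the claim for open $\mathcal B$, and outer regularity extends it to Borel sets. \hfill$\square$

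\medskip
The assumption on $\Sigma^{-1}$ below is the one used for the Lasso in \cite{jm,bz}. The assumption $\Sigma\preceq I$ is a normalization.

\begin{theorem}\label{th2}
Let $\Sigma\preceq I$, $\|\Sigma^{-1}\|_{\infty\to\infty}\le M$, $A\ge8$ and $\beta^*\in\R^p$. Each of the following statements holds with probability at least $1-2\sqrt n(2p)^{-A^2/16}-24\sqrt ne^{-n/32}$.

\noindent(a) For all $s\in\{1,\dots,p\}$ with $n\ge64MA^2s\log(2ep/s)$ and all $2\le q\le\infty$,
\begin{align}
\|\hat\beta-\beta^*\|_q\le M\Big(12+\frac{10\,\sigma_s(\beta^*)_*}{\sigma^2}\Big)\|\lambda_{[s]}\|_q+\frac{3\,\sigma_s(\beta^*)_*}{2\Lambda_q(s)}. \label{lq}
\end{align}
(b) If also $\Sigma_{jj}-\sum_{i\ne j}|\Sigma_{ij}|\ge1/M$ for all $j$ and $\|\beta^{*\sharp}\wedge\lambda\|_2\le\sigma/(13\sqrt M)$, then
\[
\|\hat\beta-\beta^*\|\le28M\|\beta^{*\sharp}\wedge\lambda\|\quad\text{for all symmetric norms }\|\cdot\|.
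\]
\end{theorem}

\noindent{\bf Proof.} Note that $M\ge1$ and $\|v\|_2\le\sqrt M\|\Sigma^{1/2}v\|_2$. Put
\[
z=\Sigma^{1/2}(\hat Z_1,\dots,\hat Z_p)^\top/\sqrt n,\qquad \tau=\|w(u)\|_2\ge\sigma,\qquad R=|y-X\hat\beta|_n .
\]
The vector $g=X^\top(y-X\hat\beta)/n$ is a subgradient of $\|\cdot\|_*$ at $\hat\beta$. Consider the convex function $\Phi(v)=\|w(v)\|_2-\langle\hat Z,w(v)\rangle/\sqrt n$. The definition of $\hat Z$ gives
\begin{align}
z=\Sigma u/\tau+g/R,\qquad \Phi(u)=R,\qquad \nabla\Phi(u)=-g/R . \label{id}
\end{align}
Take $\beta^\circ=\beta^*$ for part (a) and $\beta^\circ=\beta^*_{S_*}$ for part (b). Put $v_0=\beta^\circ-\beta^*$, $\tau_0=\|w(v_0)\|_2$ and $R_0=\Phi(v_0)$. In both cases $\sigma\le\tau_0\le1.01\sigma$.

\medskip
\emph{Step 1: the random event.} We require that
\begin{itemize}
\item[(i)] $\sigma z\prec\lambda/2$;
\item[(ii)] $|R_0-\tau_0|\le\tau_0/4$;
\item[(iii)] $\Phi(\beta-\beta^*)\ge\frac12\|w(\beta-\beta^*)\|_2$ for every $\beta$ with $H_{\|\beta\|_0}\le n/100$.
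\end{itemize}
These conditions involve only $\hat Z$. Suppose for the moment that $\hat Z$ is standard normal. Then (i) fails with probability at most $\frac12(2p)^{-A^2/16}$, by (F4), and (ii) fails with probability at most $e^{-n/32}$. For a fixed support of size $k$, the vectors $w(\beta-\beta^*)$ lie in a fixed subspace of dimension $k+1$. Since $\PP(\chi^2_{k+1}>n/4)\le2^{(k+1)/2}e^{-n/16}$, (F4) bounds the failure probability of (iii) by
\[
\sum_{k\ge0}2^{-k}e^{n/40}\,2^{(k+1)/2}e^{-n/16}\le5e^{-n/32}.
\]
By Lemma \ref{dom}, the actual vector $\hat Z$ satisfies (i)--(iii) with the stated probability. We work on this event.

\medskip
\emph{Step 2: $R\ge\sigma/2$.} Let $k=\|\hat\beta\|_0$. If $H_k\le n/100$, then (iii) gives $R\ge\tau/2\ge\sigma/2$. Otherwise $K_k(\lambda)/\sqrt k\ge\sqrt k\lambda_k\ge0.8\sigma$. Take the inner product of the first identity in (\ref{id}) with $\mathrm{sign}(\hat\beta)$. By (F3), (i) and $\|\Sigma u\|_2\le\tau$,
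\[
K_k(\lambda)/R\le K_k(\lambda)/(2\sigma)+\sqrt k .
\]
Hence $1/R\le1.75/\sigma$, and again $R\ge\sigma/2$. Since $u=\tau\Sigma^{-1}(z-g/R)$, (F1) yields
\begin{align}
u\prec\frac{5M\tau}{2\sigma}\,\lambda . \label{maj}
\end{align}

\emph{Step 3: a basic inequality.} Let $d=\hat\beta-\beta^\circ=u-v_0$ and $\mathcal D=2\Lambda(s)\|d\|_2+2\sigma_s(\beta^\circ)_*$, where $0\le s\le p$. Convexity of $\Phi$ and (\ref{id}) give $R_0\ge R+\langle g,d\rangle/R$. The subgradient inequality and Lemma \ref{zl} then imply
\begin{align}
R(R-R_0)\le\|\beta^\circ\|_*-\|\hat\beta\|_*\le\mathcal D-\|d\|_* . \label{b1}
\end{align}
By (ii), $3\sigma/4\le R_0\le1.27\sigma$. Using (i), we get
\[
R(R-R_0)\ge R_0(R-R_0)=R_0\big(\tau-\tau_0-\langle z,d\rangle\big)\ge R_0(\tau-\tau_0)-\|d\|_* .
\]
As $\mathcal D\ge0$, it follows that
\begin{align}
\tfrac34\sigma(\tau-\tau_0)\le\mathcal D. \label{b2}
\end{align}

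\emph{Step 4: proof of (a).} Here $d=u$ and $\tau_0=\sigma$. Write $x=\|\Sigma^{1/2}u\|_2$, $\alpha=\sigma_s(\beta^*)_*$ and $\Delta=\sqrt M\Lambda(s)$. The assumption on $n$ gives $\Delta\le\sigma/8$, and we have $\mathcal D\le2\Delta x+2\alpha$. Since $x\le\tau$, (\ref{b2}) implies
\begin{align}
\tau/\sigma\le3/2+4\alpha/\sigma^2 . \label{tau}
\end{align}
Also $\tau-\sigma=x^2/(\tau+\sigma)\ge x^2/(2\sigma+x)$. Substituting this in (\ref{b2}) gives
\[
x^2\le8\Delta x+8\alpha+4\alpha x/\sigma .
\]
If $x\ge8\Delta$, division by $x$ yields $x\le8\Delta+3\alpha/(2\Delta)$. This bound is trivial if $x<8\Delta$. Therefore
\begin{align}
\|u\|_2\le8M\Lambda(s)+\frac{3\alpha}{2\Lambda(s)} . \label{l2}
\end{align}
For $j>s$ we have $u_j^\sharp\le\|u\|_2/\sqrt s$. Hence
\[
\|u\|_q\le\|(u_1^\sharp,\dots,u_s^\sharp)\|_q+s^{1/q-1/2}\|u\|_2 .
\]
The first term is a symmetric norm of $u$, so (\ref{maj}) and (\ref{tau}) bound it by $M(4+10\alpha/\sigma^2)\|\lambda_{[s]}\|_q$. For the second term use (\ref{l2}), together with the H\"older inequalities $s^{1/q-1/2}\Lambda(s)\le\|\lambda_{[s]}\|_q$ and $\Lambda_q(s)\le s^{1/2-1/q}\Lambda(s)$. This proves (\ref{lq}).

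\medskip
\emph{Step 5: proof of (b).} Take $s=l_*$, so that $\sigma_s(\beta^\circ)_*=0$. By (F5), $\sqrt M\Lambda(s)\le\sigma/8$ and $\|v_0\|_2\le\sigma/13$. Thus $\mathcal D\le\sigma(\tau+\sigma/13)/4$. Now (\ref{b2}) gives $\tau\le1.5\tau_0+\sigma/26\le2\sigma$, and so $\mathcal D\le\sigma^2$. Since $R_0\le1.27\sigma$, (\ref{b1}) forces $R\le2\sigma$. Consequently $\eta=Rz$ satisfies $\eta\prec\lambda$, and $\kappa=\tau/R\le4$. By (\ref{id}),
\[
u=(I-\Sigma)u+\kappa(\eta-g).
\]
The assumptions give $\|I-\Sigma\|_{\infty\to\infty}\le1-1/M$. By Lemma \ref{key}, $K_k(u)\le(1-1/M)K_k(u)+28K_k(m)$ for all $k$. Part (b) follows from (F1). \hfill$\square$

\medskip
For $s$-sparse $\beta^*$, (\ref{lq}) reads $\|\hat\beta-\beta^*\|_q\le12M\|\lambda_{[s]}\|_q$. For general $\beta^*$, the product term in (\ref{lq}) is at most a constant multiple of the last term if $n\gtrsim MA^2s\log(2p)$, because $\|\lambda_{[s]}\|_q\Lambda_q(s)\le s\lambda_1^2$. By (\ref{rate0}) below, the same holds for bounded $q$ with no extra condition on $n$. In these cases the approximation error has the same order as in (\ref{old}).

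\section{Matching Lower Bounds}

\subsection{Over solid symmetric classes}

Call a non-empty set $\Theta\subseteq\R^p$ \emph{solid and symmetric} if $\beta\in\Theta$ and $\gamma^\sharp\le\beta^\sharp$ coordinatewise imply $\gamma\in\Theta$. Examples are the $\ell_0$-balls, the strong and weak $\ell_r$-balls, and their intersections. For a symmetric norm define
\[
\psi(\Theta,\|\cdot\|)=\sup_{\beta\in\Theta}\|\beta^\sharp\wedge\mu\| .
\]
The next proof uses the classical prior with one spike in each of several independent blocks \cite{johnstone,su}. We give the blocks unequal sizes, so that all scales are treated together.

\begin{theorem}\label{th3}
Let $X$ be deterministic or random, with $\E\|Xe_j\|_2^2\le n$ for all $j$, where $e_j$ is the $j$th coordinate vector. For every solid symmetric $\Theta$, every symmetric norm and every estimator $\tilde\beta$,
\[
\sup_{\beta^*\in\Theta}\PP\Big(\|\tilde\beta-\beta^*\|\ge\frac{\psi(\Theta,\|\cdot\|)}{130}\Big)\ge\frac17 .
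\]
\end{theorem}

\noindent{\bf Proof.} We may assume $\psi>0$. Choose $\beta\in\Theta$ such that $a=\beta^\sharp\wedge\mu$ satisfies $\|a\|/128\ge\psi/130$. Put $p'=\lceil p/2\rceil$. Choose disjoint blocks $I_1,\dots,I_{p'}\subseteq\{1,\dots,p\}$ with $|I_j|=\lceil\frac14\sqrt{p/j}\rceil$. This is possible: for $p\le16$ the blocks are singletons, and for $p\ge17$ their total size is at most $p'+\frac12\sqrt{pp'}\le p$.

Independently for each $j$, draw $\beta^*_{I_j}$ uniformly from the $N_j=2|I_j|$ vectors $\pm a_je_i/4$, $i\in I_j$. Set the other coordinates to zero, so that $\beta^*\in\Theta$. Let
\[
E_j=\{\|(\tilde\beta-\beta^*)_{I_j}\|_\infty\ge a_j/8\}.
\]
We claim that $\PP(E_j)\ge1/4$ under this prior. This is clear if $a_j=0$. Otherwise, condition on the other blocks, and let $\PP_0$ be the law of $(X,y)$ when block $j$ is zero. Since $2p/j\le8N_j^2\le N_j^5$, each of the $N_j$ alternatives has Kullback--Leibler divergence from $\PP_0$ at most
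\[
\frac{na_j^2}{32\sigma^2}\le\frac{\log(2p/j)}{32}<\frac{\log N_j}{6}.
\]
The events $E_j^c$ belonging to different alternatives are disjoint, so their average $\PP_0$-probability is at most $1/N_j$. Suppose their average probability under the respective alternatives were at least $3/4$. By data processing and convexity, the average divergence would then be at least
\[
\frac34\log\frac{3N_j}{4}+\frac14\log\frac{N_j}{4(N_j-1)}\ge\frac{\log N_j}{6}.
\]
The last inequality holds because the left side exceeds $0.13$ for $N_j=2$, and exceeds $\frac34\log N_j-0.57$ for $N_j\ge4$. This contradiction proves the claim.

The dual norm is also symmetric. Hence there is a non-negative, non-increasing vector $v$ of dual norm one with $\langle v,a\rangle=\|a\|$. Choosing one coordinate in each block, we obtain
\[
\|\tilde\beta-\beta^*\|\ge\frac18\sum_{j\le p'}v_ja_j1_{E_j}\ge\frac{Y\|a\|}{16},\qquad Y=\frac{\sum_{j\le p'}v_ja_j1_{E_j}}{\sum_{j\le p'}v_ja_j}.
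\]
As $0\le Y\le1$ and $\E Y\ge1/4$, we have $\PP(Y\ge1/8)\ge1/7$. The supremum over $\Theta$ is at least the average under the prior, which proves the theorem. \hfill$\square$

\medskip
Since $\beta^\sharp\wedge\lambda\le A(\beta^\sharp\wedge\mu)$, Theorems \ref{th1} and \ref{th3} combine as follows.

\begin{cor}\label{minimax}
Assume the $SG(L)$ condition and fix $A\ge A_0$. Let $\Theta$ be solid and symmetric, with $\psi(\Theta,\|\cdot\|_2)\le\sigma/(2A)$. In every symmetric norm, the minimax rate in probability over $\Theta$ is $\psi(\Theta,\|\cdot\|)$. For each $\beta^*\in\Theta$, the error of Slope is at most $9A\,\psi(\Theta,\|\cdot\|)$ with the probability given in Theorem \ref{th1}.
\end{cor}

The estimator depends neither on $\Theta$ nor on the norm.

\subsection{Over the $\ell_0$-ball}

For $B_0(s)=\{\beta:\|\beta\|_0\le s\}$ we have $\psi(B_0(s),\|\cdot\|_q)=\|\mu_{[s]}\|_q$.

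\begin{proposition}
For $1\le s\le p$ and $1\le q\le\infty$, up to absolute constants,
\begin{align}
\|\mu_{[s]}\|_q\asymp\max_{k\le s}k^{1/q}\mu_k\asymp\sigma s^{1/q}\sqrt{\frac{\log(2p/s)+\min(q,\log s)}{n}} . \label{rate0}
\end{align}
\end{proposition}

\noindent{\bf Proof.} The case $q=\infty$ is immediate. For $q<\infty$, let $t=\min(q,\log s)$. We have $\mu_j\le\mu_s+\sigma\sqrt{\log(s/j)/n}$ for $j\le s$, and
\[
\frac1s\sum_{j\le s}\log^{q/2}(s/j)\le\min\{\Gamma(1+q/2),\log^{q/2}s\}\le t^{q/2}.
\]
This bounds the first quantity by a multiple of the third. For $k=\lfloor se^{-t}\rfloor\ge1$, we have $k^{1/q}\ge s^{1/q}/(2e)$ and $\log(2p/k)\ge\log(2p/s)+t$. This bounds the third by a multiple of the second. The second is at most the first. \hfill$\square$

\medskip
Thus the bounds of Theorems \ref{th1} and \ref{th2}(a) are minimax over $B_0(s)$, with constants independent of $q$. For $q=\infty$ the lower bound involves $\log(2p)$, where \cite[Theorem 7.1]{blt} has $\log(ep/s)$.

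\subsection{Over the $\ell_r$-balls}

Let $B_r(R_r)=\{\beta:\sum_j|\beta_j|^r\le R_r\}$, with $0<r<1$. Lower bounds over these balls are known in asymptotic form or for restricted ranges of the parameters \cite{raskutti,ye}. Theorem \ref{th3} and the next proposition give the non-asymptotic bound asked for in \cite[Section 4.2]{zhou}, for all $n$, $p$, $q$ and $R_r$ and every normalized design. Slope attains it under the conditions of Corollary \ref{minimax}.

\begin{proposition}
For $1\le q\le\infty$, let $\phi=\max_{1\le k\le p}k^{1/q}\min\{(R_r/k)^{1/r},\mu_k\}$. Then
\[
\phi\le\psi(B_r(R_r),\|\cdot\|_q)\le\frac{C\phi}{1-r},
\]
where $C$ is an absolute constant.
\end{proposition}

\noindent{\bf Proof.} Vectors with $k$ entries equal to $(R_r/k)^{1/r}$ give the lower bound. For the upper bound, let $l\in\{0,\dots,p\}$ be maximal such that $\mu_k\le(R_r/k)^{1/r}$ for all $k\le l$. By (\ref{rate0}), $\|\mu_{[l]}\|_q\le C\phi$. This suffices if $l=p$. Otherwise, every $\beta\in B_r(R_r)$ satisfies $\beta_j^\sharp\le(R_r/j)^{1/r}$, and comparison with an integral gives
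\[
\|(\beta_j^\sharp)_{j>l}\|_q\le\frac{(l+1)^{1/q}}{1-r}\Big(\frac{R_r}{l+1}\Big)^{1/r}\le\frac{\phi}{1-r}.
\]
The last step uses the maximality of $l$. Adding the two bounds completes the proof. \hfill$\square$

\section{Restricted Eigenvalue Conditions}

The $WRE(q,s,c_0)$ condition of \cite{zhou} requires $\|Xe_j\|_2\le\sqrt n$ for all $j$ and
\[
\nu_q(s,c_0)=\min\Big\{\frac{|X\delta|_n}{\|\delta\|_q}:\ \delta\ne0,\ \|\delta\|_*\le(1+c_0)\Lambda_q(s)\|\delta\|_q\Big\}>0 .
\]
We show that this condition does not imply the minimax rate for $q>2$, even when $\nu_q$ is bounded below by an absolute constant.

\begin{proposition}
Let $1\le s\le p\le n$, $2\le q\le\infty$ and $A>0$. There are a design with $\|Xe_j\|_2\le\sqrt n$ and $\nu_q(s,c_0)\ge1/\sqrt2$ for all $c_0>0$, and an $s$-sparse vector $\beta^*$, such that
\[
\PP\big(\|\hat\beta-\beta^*\|_q\ge s^{1-1/q}\lambda_s\big)\ge1/3 .
\]
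\end{proposition}

\noindent{\bf Proof.} Let $S=\{1,\dots,s\}$, with indicator vector $1_S$. Put $\Omega=I+s^{-2/q}1_S1_S^\top$, and choose $X$ with $X^\top X/n=\Omega^{-1}$. The columns are normalized because $\Omega^{-1}\preceq I$. If $\|v\|_{q/(q-1)}\le1$, then $\|v\|_2\le1$ and $|\langle1_S,v\rangle|\le s^{1/q}$, so $v^\top\Omega v\le2$. By duality and the Cauchy--Schwarz inequality, $\|\delta\|_q\le\sqrt2\,|X\delta|_n$ for all $\delta$.

The optimality conditions read $u=\Omega(X^\top\xi/n-g)$ with $g\prec\lambda$. Hence $\|u\|_\infty\le Y$ for a finite random variable $Y$ that does not depend on $\beta^*$. Choose $t$ with $\PP(Y<t)\ge5/6$, and let $\beta^*=2t1_S$. With probability at least $1/3$, both $Y<t$ and $\langle1_S,X^\top\xi\rangle\le0$ hold. Then $S=\{j:|\hat\beta_j|>t\}$ and $\hat\beta$ is positive on $S$, so (F3) gives $\langle1_S,g\rangle=K_s(\lambda)$. Since $\Omega1_S=(1+s^{1-2/q})1_S$,
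\[
\|u\|_q\ge s^{1/q-1}|\langle1_S,u\rangle|\ge s^{-1/q}K_s(\lambda)\ge s^{1-1/q}\lambda_s ,
\]
as claimed. \hfill$\square$

\medskip
As $\Lambda_q(s)\le1.6s^{1-1/q}\lambda_s$, the leading term of (\ref{old}) has the right order for the class of designs considered in \cite{zhou}.

\section{Conclusion}

Under the $SG(L)$ condition, one choice of weights makes Slope minimax in every symmetric norm, over every solid symmetric class whose Euclidean rate is a sufficiently small fraction of $\sigma$. Under correlated Gaussian designs, the improved $\ell_q$ bound holds for every parameter vector. The upper bounds assume that $\sigma$ is known and that $\beta^*$ does not depend on the design, and we have not optimized the constants. We do not know whether (\ref{lq}) extends to sub-Gaussian designs for arbitrary $\beta^*$, or how far the diagonal dominance in Theorem \ref{th2}(b) can be relaxed.

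\end{document}
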